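# Optimal certified reconstruction of monotone functions from solvers of unknown speed, with applications to uncertainty quantification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Worst-case probability bounds are increasing functions of a threshold, and their values must be obtained from a solver whose speed is unknown and varies from point to point. We determine, up to constant factors, how much this ignorance costs. The benchmark is the cheapest pair of lower and upper staircase bounds at $L^p$ distance $\varepsilon$, chosen with full knowledge of the function and the solver. We give an algorithm that knows neither and certifies distance $\varepsilon+\delta$ with an overhead of order
$$\log(1/\varepsilon)+\min\{\varepsilon/\delta,\ \delta^{-1/2}\}\,\log\log(16+\delta/\varepsilon^2).$$
No algorithm does better, for any $1\le p<\infty$ and $0<\delta\le\varepsilon\le 1/16$. The solver may be random, and no convergence rate is assumed. When the solver provides lower bounds only, the optimal overhead for an excess $L^1$ error $\delta$ is of order $\delta^{-1/2}$.

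**Keywords:** adaptive approximation • monotone functions • competitive analysis • certified bounds • uncertainty quantification

**2020 Mathematics Subject Classification:** 65D15 • 65Y20 • 68W27

## 1 Introduction

We study how computing time should be spent in order to enclose an increasing function $F$ between rigorous bounds. The guiding example comes from optimal uncertainty quantification (Owhadi et al., 2013):
$$F(x)=\sup_{(f,\mu)\in\mathcal A}\mathbb P_{\Xi\sim\mu}[f(\Xi)\le x].\tag{1.1}$$
Each value of $F$ is a global optimisation problem. Some thresholds $x$ are easy and others hard, and one cannot tell which in advance. At every moment one must choose between working longer at an old threshold and opening a new one.

Bonnet et al. (2020) posed this allocation problem for a solver that returns lower bounds. Their algorithm makes the choice through a user-defined "exchange rate", and they study its convergence under the assumption that the quality of all observations tends to infinity. They do not bound its cost, and the best allocation is left open.

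We solve the allocation problem in the competitive sense. Let $C(\varepsilon)$ be the price of the cheapest staircase enclosure of $L^p$ width $\varepsilon$ (Definition 2.1). For deterministic solvers that never find a weaker statement harder than a stronger one, even a clairvoyant user must pay $C(\varepsilon)$. Put
$$M(\varepsilon,\delta)=\min\Big\{\frac\varepsilon\delta,\frac1{\sqrt\delta}\Big\},\qquad \psi(\varepsilon,\delta)=M(\varepsilon,\delta)\log\log\Big(16+\frac{\delta}{\varepsilon^2}\Big),\qquad \rho(\varepsilon,\delta)=\log\frac1\varepsilon+\psi(\varepsilon,\delta).$$
Theorems 3.5 and 3.6 show that width $\varepsilon+\delta$ can always be certified at expected cost $O(\rho\,C(\varepsilon))$, and that the factor $\rho$ is optimal. There are three regimes.

- For $\delta=\varepsilon$ the overhead is $\log(1/\varepsilon)$. This is already needed to locate one jump from exact evaluations, so in the worst case an unknown, location-dependent solver speed costs only a constant factor more.
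- For $\varepsilon^2<\delta<\varepsilon$ the second term is $\varepsilon/\delta$ times a double logarithm, which cannot be removed.
- For $\delta\le\varepsilon^2$ the overhead is $\delta^{-1/2}$. This is also the answer for the one-sided solvers of Bonnet et al. (Corollary 5.1).

For exact evaluations at unit cost, Gaillard et al. (2023, Theorem 2) proved that a box-splitting method going back to Novak (1992) is within a factor $O(\log^2(1/\varepsilon))$ of the best enclosure. De Montbrun and Gerchinovitz (2023) treat certified optimisation when the cost of each accuracy is known. The closest work with unknown costs is that of Streeter and Smith (2007), who bracket a single number by time-limited calls to a decision procedure. Our model and benchmark extend theirs from a number to a curve. Legriel et al. (2010) approximate Pareto fronts with decision procedures. Comparison with the cheapest certificate goes back to Charikar et al. (2002), and Nadimpalli et al. (2025) study unknown prices for Boolean functions.

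Section 2 sets up the model. Section 3 gives the algorithm and proves both bounds. Section 4 works out analytic test cases, Section 5 returns to (1.1), and Section 6 concludes.

## 2 Notation and problem description

Fix $p\in[1,\infty)$. Constants in $\lesssim$ and $\asymp$ depend only on $p$. The unknown function $F\colon[0,1]\to[0,1]$ is increasing in the weak sense and may be discontinuous.

A *call* consists of a point $z=(x,y)\in[0,1]^2$ and a time limit $t>0$. The solver has a running time $T(z)\in[1,\infty]$, drawn independently at each call from an unknown law depending on $z$. The call costs $\min\{T(z),t\}$. If $T(z)\le t$, it answers correctly whether $F(x)\ge y$. Otherwise it times out. Only solver time is counted.

This includes routines that return bounds $G^-(x,q)\le F(x)\le G^+(x,q)$ for an effort $q$: double $q$ until $y\le G^-$ or $y>G^+$.

A "yes" at $(x,y)$ proves $F\ge y$ on $[x,1]$, and a "no" proves $F<y$ on $[0,x]$. The answers received so far thus define increasing step functions $L\le F\le U$, initially $0$ and $1$. We call $\|U-L\|_p$ the *width*. The *difficulty* of $z$ is $c(z)=(\mathbb E\,T(z)^3)^{1/3}$, so that
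$$\mathbb P[T(z)>t]\le (c(z)/t)^3.\tag{2.1}$$
For a deterministic solver, $c=T$. Heavy tails are treated in Section 4.3.

**Definition 2.1.** A *lower staircase* is an increasing function $L^*$ with $0\le L^*\le F$, together with a partition of $[0,1]$ into intervals $I_1<\dots<I_J$ on which it takes constant values $l_j$. Its $j$th *strip* is $I_j\times(0,l_j)$, with *base* $I_j$. The *price* $c_j$ of the strip is the supremum of $c$ over it, or $0$ if it is empty. The price of $L^*$ is $\sum_jc_j$. Upper staircases $U^*\ge F$ are defined likewise, with strips $I\times(u,1)$. Finally,
$$C(\varepsilon)=\inf\{\operatorname{price}(L^*)+\operatorname{price}(U^*)\ :\ \|U^*-L^*\|_p\le\varepsilon\}.$$

Note that $C(\varepsilon)\ge1$ for $\varepsilon<1$.

**Remark 2.2.** Call $c$ *regular* if $c(z')\le c(z)$ whenever the true answer at $z$ implies the answer at $z'$ by monotonicity. For a deterministic regular solver, every sequence of calls that reaches width $\varepsilon$ costs at least $C(\varepsilon)$, since each nonempty strip of $L$ or $U$ is implied by its own answered call. Conversely, one call near the corner of each strip approximates a staircase arbitrarily well. So $C$ is the clairvoyant cost. Our upper bound does not need regularity, and our lower bound holds even with it.

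## 3 Reconstruction algorithms

The principle is to give each call a time limit determined by the area it can settle. A first procedure finds the graph of $F$ to within a polylogarithmic factor of the target width. A second procedure, applied repeatedly, removes that factor.

### 3.1 Algorithm

**Procedure $\mathrm{Locate}(B,\varepsilon)$.** Put $D=\lceil p\log_2(1/\varepsilon)\rceil+1$ and $\lambda=B/(D\varepsilon^p)$. Draw $\vartheta$ uniformly from $(0,1)$ and start from the box $[-\vartheta,2-\vartheta]\times[0,1]$, of depth $0$.

A box $[a,b]\times[\alpha,\beta]$ of depth less than $D$, with width $w$ and midpoint $m$, is processed by a search on the line $x=m$. The search maintains an interval $[\alpha',\beta']$, initially $[\alpha,\beta]$. A "yes" at $(m,y)$ replaces $\alpha'$ by $\max\{\alpha',y\}$, and a "no" replaces $\beta'$ by $\min\{\beta',y\}$.

To *probe* an interval of length $s$ on this line, put $\tau_s=\lambda ws^p$. Call its two trisection points with limits $2^{-i}\tau_s,\dots,\tau_s/2,\tau_s$, where $i\ge0$ is least with $2^{-i}\tau_s\le1$, and stop at the first answer. The probe *fails* if there is none. The search has two steps, the first being a doubling search as in Bentley and Yao (1976).

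1. For $s=\varepsilon,2\varepsilon,4\varepsilon,\dots$, while $s<\beta'-\alpha'$, probe $[\beta-s,\beta]$ and $[\alpha,\alpha+s]$.
2. While $\beta'-\alpha'>\varepsilon$, probe $[\alpha',\beta']$. Stop if a probe fails.

If $m<0$, make no calls and put $\alpha'=\beta'=\alpha$. If $m>1$, put $\alpha'=\beta'=\beta$ instead. In all cases, *set aside* the rectangle $[a,b]\times[\alpha',\beta']$. The children of the box are $[a,m]\times[\alpha,\alpha']$ and $[m,b]\times[\beta',\beta]$. Children of height zero are dropped.

**Test points.** Given the current $L$, define the *cap* of $z=(x,y)$ by
$$\operatorname{Cap}(z)=\{(x',y'):x\le x'\le1,\ L(x')<y'\le y\}.$$
Its area $\Gamma(z)$ is the *gain* from a "yes" at $z$, and is continuous in $z$. We say that $(x,y)$ *dominates* $(x',y')$ if $x\le x'$ and $y\ge y'$.

For $v>0$ consider the compact set
$$\mathcal Z=\{(x,y):y\le U(x+),\ \Gamma(x,y)\ge3v\},$$
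where $U(1+)=U(1)$. Put $x_0'=y_0=0$. As long as $\mathcal Z\cap\{x\ge x_{i-1}'\}$ is nonempty, let $(x_i,y_i)$ be a lowest point of it, and choose $x_i'>x_i$ with $\Gamma(x_i',y_i)=v$. The points $\zeta_i=(x_i',y_i)$ are the *test points at scale $v$*. This is a version of the planar shallow cuttings of computational geometry (Matoušek, 1992).

**Procedure $\mathrm{Sweep}(B,\delta)$.** Let $v_k=\frac14(\frac34)^k$. At each level $k=0,1,\dots$ with $v_k>\delta^2$, compute the test points at scale $v_k$ from the current bounds. Call each of them once, with limit
$$t_k=B\min\{v_k/\delta,\ (v_k/\delta)^{2/5}\}.$$

This procedure raises $L$. Rotating the square by a half-turn gives a sweep that lowers $U$. A sweep *with respect to* a probability measure $\nu$ with a density is a sweep for $F\circ Q$, where $Q$ is the quantile function of $\nu$. Composition with $Q$ turns staircases into staircases of no greater price, and $\int_0^1\phi\circ Q=\int\phi\,d\nu$ for bounded $\phi$.

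The constants $K_0,K_1,K_2\ge1$ below depend only on $p$ and are fixed in Section 3.2.

> **Algorithm 1.** *Input:* $\varepsilon$ and $\delta$. Put $A=K_1D^{p+1}$ and $\theta=1-1/(2p)$.
>
> For $B=1,2,4,\dots$, run the following trial from scratch, aborting it when its cost reaches $8K_2\,\rho(\varepsilon,\delta)B$.
>
> 1. Run $\mathrm{Locate}(B,\varepsilon)$.
> 2. For each $i=0,1,\dots$ with $A\theta^i>\delta/(8\varepsilon)$, perform the following round, unless the width is already at most $\varepsilon$. Put
> $$g=U-L,\qquad d\nu\propto g^{p-1}dx,\qquad V=\textstyle\int g\,d\nu,\qquad \eta_i=\min\{1,A\theta^i\}/(4p).$$
> Run $\mathrm{Sweep}(B,\eta_iV/(2K_0))$ with respect to $\nu$, first for $L$ and then for $U$.
> 3. If the width is at most $\varepsilon+\delta$, return $L$ and $U$.

### 3.2 Proof of the cost bound

We analyse the two procedures in turn and combine them in Theorem 3.5.

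**Proposition 3.1.** *Let $\varepsilon\le1/16$ and $B>C(\varepsilon)$. Then $\mathrm{Locate}(B,\varepsilon)$ has expected cost $\lesssim DB$, and afterwards $\mathbb E\|U-L\|_p^p\le K_1D^{p+1}\varepsilon^p$.*

**Proof.** Fix staircases of total price at most $B$ such that $\gamma=U^*-L^*$ satisfies $\|\gamma\|_p\le\varepsilon$. Extend $\gamma$ by zero outside $[0,1]$. By induction, every box satisfies
$$F(a)\le\alpha\ \text{ if }a\in[0,1],\qquad F(b)\ge\beta\ \text{ if }b\in[0,1].\tag{3.1}$$
A probe costs at most $4\tau_s$, and at least $\tau_s$ if it fails. If one of its two points has difficulty at most $\bar c$, then by (2.1) it has expected cost $\lesssim\bar c$ and fails with probability at most $(\bar c/\tau_s)^3$.

Call a strip *active* in a search if it meets $\{m\}\times(\alpha,\beta)$. If the lower strip $j$ is active, then $a\notin I_j$, since otherwise $\alpha\ge F(a)\ge l_j$. As $I_j$ is an interval containing $m$, this strip is active in at most one search per depth. The same holds for upper strips. We bound the expected cost of a search, given the past, in two cases.

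*Case 1: the base of an active strip contains $a$ or $b$.* By symmetry, let it be the lower strip $j$, so that $b\in I_j$. Let $S$ be the last value of $s$ used in step 1, or $\varepsilon$ if there is none. After that step $\beta'-\alpha'\le2S$, and each successful probe in step 2 multiplies this length by at most $2/3$. Hence the search costs $\lesssim\tau_S$.

By (3.1), $\beta\le U^*(b)=l_j+\gamma(b)$. For $s>3\gamma(b)$, both trisection points of $[\beta-s,\beta]$ therefore lie in strip $j$. Any answer there is "yes" and makes this $s$ the last one. Summing over $s=2^i\varepsilon$ gives
$$\mathbb E\tau_S\lesssim\lambda w\big(\varepsilon^p+\gamma(b)^p\big)+\sum_s\tau_s\min\{1,(c_j/\tau_s)^3\}\lesssim\lambda w\big(\varepsilon^p+\gamma(b)^p\big)+c_j.$$
Each strip is charged in this way at most $D$ times.

*Case 2: every active strip has its base inside $(a,b)$.* The search makes $\lesssim D$ probes. A probe with $s\le3\gamma(m)$ costs $\lesssim\lambda w\gamma(m)^p$. If $s>3\gamma(m)$, one of its points lies in an active strip. So the expected cost is at most a constant times
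$$D\big(\lambda w\gamma(m)^p+\text{total price of the active strips}\big).$$
A strip is charged in this way at most once in the whole procedure. Indeed, two boxes charging it would be nested, but the open base of a descendant omits the midpoint of its ancestor, which lies in the base of the strip.

At a given depth, the points $a,m,b$ lie on a uniformly shifted grid of spacing $w/2$, and each grid point is used at most twice. Therefore, summing over the boxes of that depth,
$$\mathbb E\sum w\big(\gamma(a)^p+\gamma(m)^p+\gamma(b)^p\big)\le4\varepsilon^p,\qquad\sum w\le2.$$
The total expected cost is thus $\lesssim DB+D^2\lambda\varepsilon^p=2DB$.

Up to a null set, the region between $L$ and $U$ is covered by the rectangles set aside and the boxes of depth $D$. Almost every vertical line meets at most $D+1$ of these. By convexity,
$$\|U-L\|_p^p\le(D+1)^{p-1}\sum(\text{width})(\text{height})^p.$$
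The boxes of depth $D$ have width at most $\varepsilon^p$ and heights summing to at most $1$, so they contribute at most $\varepsilon^p$ to the sum. A rectangle set aside either has height at most $\varepsilon$, or comes from a failed probe costing at least $\lambda w(\beta'-\alpha')^p$. The sum is therefore at most $(2D+1)\varepsilon^p+(\text{total cost})/\lambda$, whose expectation is $\lesssim D^2\varepsilon^p$. ∎

We turn to the sweep. Let $W=\{(x,y):L(x)<y\le U(x)\}$ be the uncertain region when it starts, and let $V\in(0,1]$ be an upper bound for its area. All later uncertain regions lie in $W$.

**Lemma 3.2.** *The test points $\zeta_1,\dots,\zeta_n$ at scale $v$, and the gain used to construct them, have the following properties.*

1. *There are sets $P_i\subset W\cap\big((x_i,x_i')\times(y_{i-1},y_i]\big)$ of area $v$, each containing the open rectangle spanned by $(x_i,y_i)$ and any of its points. Moreover $n\le\min\{V/v,\ v^{-1/2}\}$.*
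2. *If $y\le U(x+)$ and $\Gamma(x,y)>3v$, then some test point lies strictly to the right of and strictly below $(x,y)$.*
3. *A point of gain at most $4v$ dominates at most five test points.*
4. *Let $x\le x'$ and $y\le y'$. If $\Gamma(x',y)\ge v$ and $\Gamma(x,y),\Gamma(x',y')\le4v$, then $\Gamma(x,y')\le24v$.*

**Proof.** (1) The cap of $(x_i,y_i)$ has area at least $3v$ and lies in $W$, apart from its left edge. Remove that edge and the caps of $\zeta_i$ and $\zeta_{i-1}$, where $\zeta_0=(0,0)$. An area of at least $v$ remains. Truncate it on the right to obtain $P_i$.

The $y_i$ increase and $x_i\ge x_{i-1}'$, so the $P_i$ have disjoint projections on both axes. Hence the construction terminates, $nv\le V$, and
$$n\sqrt v\le\sum_i\sqrt{(x_i'-x_i)(y_i-y_{i-1})}\le1.$$

(2) By continuity, $(x,\tilde y)\in\mathcal Z$ for some $\tilde y<y$. Since the construction terminated, $x_{i-1}'\le x<x_i'$ for some $i$. Then $y_i\le\tilde y$.

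(3) If a point dominates $\zeta_i$ and $\zeta_{i'}$ with $i<i'$, its cap contains $P_{i+1},\dots,P_{i'}$. Thus $i'-i\le4$.

(4) Let $w$ and $h$ be the width and height of $\operatorname{Cap}(x',y)$, so that $wh\ge v$. Since $L$ increases,
$$(x'-x)h\le\Gamma(x,y)\le4v,\qquad (y'-y)w\le\Gamma(x',y')\le4v.$$
So $[x,x']\times[y,y']$ has area at most $16v$. Together with the caps of $(x,y)$ and $(x',y')$, it covers the cap of $(x,y')$. ∎

Let $n_k$ be the number of test points at level $k$. Adding up the bounds $n_kv_k\le V$ would lose a logarithm. The next lemma shows that they cannot be tight at many levels simultaneously.

**Lemma 3.3.** *Let $\delta>V^2$ and $\Lambda=\log(16+\delta/V^2)$. Then $\sum_{k:\,v_k<\delta}n_kv_k\lesssim V\log\Lambda$.*

**Proof.** Since $n_kv_k\le\sqrt{v_k}$, the levels with $v_k\le V^2$ contribute $\lesssim V$. There are $\lesssim\Lambda$ other levels. Fix one, with scale $v\in(V^2,\delta)$, and put $P=\bigcup_iP_i$, which has area $nv$.

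Let $h(x)$ and $w(y)$ be the lengths of the vertical and horizontal sections of $W$. Both have integral at most $V$. We split $P$ according to the value of $\phi(x,y)=h(x)w(y)$.

*Large values.* Two applications of the Cauchy–Schwarz inequality give
$$\int_P\sqrt\phi\le\sqrt v\sum_i\Big(\int_{x_i}^{x_i'}h\Big)^{1/2}\Big(\int_{y_{i-1}}^{y_i}w\Big)^{1/2}\le V\sqrt v.$$
Hence $P\cap\{\phi>\Lambda^2v\}$ has area at most $V/\Lambda$.

*Small values.* Write a point of $P_i$ as $(x_i+s,y_i-u)$. By Lemma 3.2(1), $\phi\ge su$ almost everywhere on $P_i$. Put $\sigma=V/\Lambda$. Because the projections are disjoint, the points with $s\le\sigma$ or $u\le\sigma$ have total area at most $2\sigma$. In each $P_i$, the other points with $su<v/\Lambda^2$ have area at most
$$\frac v{\Lambda^2}\log\frac{v}{\Lambda^2\sigma^2}=\frac v{\Lambda^2}\log\frac v{V^2}\le\frac v\Lambda.$$
As $nv\le V$, the set $P\cap\{\phi<v/\Lambda^2\}$ has area at most $3V/\Lambda$.

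Summed over the levels, these two parts contribute $\lesssim V$. Finally, $\phi$ does not depend on the level, so each point of $W$ satisfies $\Lambda^{-2}v_k\le\phi\le\Lambda^2v_k$ for only $\lesssim\log\Lambda$ values of $k$. The remaining parts thus contribute $\lesssim V\log\Lambda$. ∎

**Proposition 3.4.** *Let $0<\delta\le1$. Then $\mathrm{Sweep}(B,\delta)$ always costs $\lesssim B\psi(V,\delta)$. For every lower staircase $L^*$ of price at most $B$, the resulting lower bound satisfies $\mathbb E\int(L^*-L)_+\le K_0\delta$.*

**Proof.** *Cost.* For $v_k\ge\delta$, Lemma 3.2(1) gives $n_kt_k\le BM(V,\delta)(\delta/v_k)^{1/10}$, which sums to $\lesssim BM(V,\delta)$. The other levels cost at most $(B/\delta)\sum_{v_k<\delta}n_kv_k$. If $\delta\le V^2$, this is $\lesssim B\delta^{-1/2}=BM(V,\delta)$, because $n_kv_k\le\sqrt{v_k}$. Otherwise apply Lemma 3.3.

*Accuracy.* Let $z_j=(\xi_j,l_j)$, with $\xi_j=\inf I_j$, be the corners of $L^*$. They satisfy $l_j\le U(\xi_j+)$ at all times. Their caps shrink with time and cover the region above $L$ and below $L^*$.

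Write $\Gamma_k$ for the gain at the start of level $k$. Call $j$ *live* at level $k$ if $\Gamma_i(z_j)\le4v_i$ for all $i\le k$. All indices are live at level $0$.

Suppose that $j$ is live at level $k$ but not after it. Then $\Gamma_k(z_j)\ge\Gamma_{k+1}(z_j)>4v_{k+1}=3v_k$. By Lemma 3.2(2), $z_j$ dominates a test point lying in some strip $j'\ge j$. An answer there would be "yes", and would give $\Gamma_{k+1}(z_j)\le4v_k-v_k$. So that call timed out. We say that $j$ is *blocked* by $j'$ at level $k$.

Fix $j'$ and $k$, and condition on the start of level $k$. Let $\mathcal J$ be the set of live $j\le j'$ whose corners dominate a test point in strip $j'$. Suppose that it is nonempty, with least element $j_1$ and greatest element $j_2$.

All the test points concerned are dominated by $z_{j_2}$, so there are at most five. By (2.1), $j'$ blocks some index with probability at most $5(c_{j'}/t_k)^3$. Moreover, $(\xi_{j_2},l_{j_1})$ dominates a test point and so has gain at least $v_k$. By Lemma 3.2(4), the cap of $(\xi_{j_1},l_{j_2})$ has area at most $24v_k$. It contains the caps of all $z_j$ with $j\in\mathcal J$.

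Consequently, the union of the final caps of all blocked corners has expected area at most
$$\sum_{j'}\sum_k24v_k\min\{1,5(c_{j'}/t_k)^3\}.$$
In the inner sum, the levels with $v_k\le\delta$ have $v_k=\delta t_k/B$ and contribute $\lesssim\delta c_{j'}/B$. The others contribute
$$\lesssim(c_{j'}/B)^3\sum_{v_k>\delta}v_k(\delta/v_k)^{6/5}\lesssim\delta c_{j'}/B.$$
Since $\sum c_{j'}\le B$, the total is $\lesssim\delta$.

The corners that are never blocked end with gain at most $4\delta^2$. If $(x,y)$ and $(x+d,y-d)$, with $d>0$, both lie in the union of their caps, then the square between these points lies in the cap of $(x,y)$. Hence $d\le2\delta$. Integrating over the lines $x+y=s$, $0\le s\le2$, shows that this union has area at most $4\delta$. ∎

**Theorem 3.5 (Cost of certification).** *Let $0<\delta\le\varepsilon\le1/16$. For every increasing $F$ and every solver with $C(\varepsilon)<\infty$, Algorithm 1 almost surely returns bounds $L\le F\le U$ with $\|U-L\|_p\le\varepsilon+\delta$. Its expected cost is $\lesssim\rho(\varepsilon,\delta)\,C(\varepsilon)$.*

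**Proof.** Consider a trial with $B>C(\varepsilon)$, ignoring the abort rule for now. Fix $L^*$, $U^*$ and $\gamma$ as in Proposition 3.1.

*One round.* Suppose that round $i$ starts with width $e=\|g\|_p>\varepsilon$. Put $Z=\int g^{p-1}\le e^{p-1}$. Then $V=e^p/Z\ge\varepsilon$. Since $\psi(V,\eta V)$ decreases in $V$, the round costs $\lesssim B\psi(\varepsilon,\eta_i\varepsilon)$.

The new bounds $L',U'$ have a gap $g'\le g$ with $g'\le\gamma+\Delta$, where $\Delta=(L^*-L')_++(U'-U^*)_+$. Hölder's inequality and Proposition 3.4 give
$$\int g'^{\,p}\le\int g^{p-1}g'\le e^{p-1}\varepsilon+Z\int\Delta\,d\nu,\qquad\mathbb E\Big[Z\int\Delta\,d\nu\Big]\le Z\eta_iV=\eta_ie^p,$$
where the expectation is conditional on the past.

*All rounds.* Let $Y_i=((e/\varepsilon)^p-1)_+$ at the start of round $i$. Using $(1+Y)^{1-1/p}\le1+(1-1/p)Y$, we obtain
$$\mathbb EY_{i+1}\le(1-1/p+\eta_i)\,\mathbb EY_i+\eta_i.$$
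This also covers skipped rounds, for which $Y_{i+1}=0$. Proposition 3.1 gives $\mathbb EY_0\le A$, and induction gives $\mathbb EY_i\le A\theta^i$. At the end, therefore, $Y\le\delta/\varepsilon$ with probability at least $7/8$. On that event the width is at most $\varepsilon+\delta$.

*Cost of the trial.* There are $\lesssim\log\log(1/\varepsilon)$ rounds with $A\theta^i\ge1$. Each costs $\lesssim B\log\log(1/\varepsilon)$, so together they cost $\lesssim B\log(1/\varepsilon)$. In the other rounds, $\eta_i\varepsilon$ decreases geometrically and exceeds $\delta/(32p)$. Since $\psi(\varepsilon,s\delta')\lesssim s^{-1/4}\psi(\varepsilon,\delta')$ for $s\ge1$, they cost $\lesssim B\psi(\varepsilon,\delta)$ in total. With Proposition 3.1, the trial has expected cost at most $K_2\rho B$ for a suitable $K_2$.

By Markov's inequality, the trial is aborted with probability at most $1/8$. Thus each trial with $B>C(\varepsilon)$ succeeds with probability at least $3/4$, independently of the others. Every trial costs at most $8K_2\rho B$, and $\sum_i2^i4^{-i}<\infty$. The claim follows. ∎

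### 3.3 Proof of optimality

The lower bound holds for algorithms with more power than those of Section 2. They may pause and resume the solver at each $x$. Having invested a total time $t$ there, they see the answers for *all* $y$ with $T(x,y)\le t$. This covers solvers that report their current lower and upper bounds.

**Theorem 3.6 (Optimality).** *Let $0<\delta\le\varepsilon\le1/16$. For every randomised algorithm there are an increasing $F$ and a deterministic regular solver with $C(\varepsilon)<\infty$ such that the expected cost of reaching width $\varepsilon+\delta$ is $\gtrsim\rho(\varepsilon,\delta)\,C(\varepsilon)$.*

**Proof.** We draw the instance at random. Conditioning on the algorithm's own randomness, we may treat the algorithm as deterministic.

*The term $\log(1/\varepsilon)$.* Take $T\equiv1$ and $F=\mathbf 1_{[\xi,1]}$ with $\xi$ uniform, so that $C(\varepsilon)\le2$. A cost of $n$ reveals at most $n$ values. These confine $\xi$ to one of at most $2^n$ intervals, on which $U-L=1$. So the width is at most $2\varepsilon$ with probability at most $2^{n+1}\varepsilon$. Take $n=\lfloor\log_2(1/(4\varepsilon))\rfloor$.

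*The term $\psi$: geometry.* Write $M=M(\varepsilon,\delta)$. We may assume that $M$ exceeds any given constant, since otherwise $\psi\lesssim\log(1/\varepsilon)$. Put
$$N=\lfloor M\rfloor,\qquad h=M\delta/2=\tfrac12\min\{\varepsilon,\sqrt\delta\}.$$
Let $k=2^{r-1}$ be the largest power of two with $2^{k-1}\le\max\{1,\delta/\varepsilon^2\}$. Then $Nr\asymp\psi$ and $2^{k-1}h\le1/(2N)$.

Split $[0,1]$ into $N$ equal intervals, and let $R=n/(2N)$ on the $n$th. At the left end of each interval place $k$ adjacent *columns*, the $i$th having width $w_i$ and depth $h_i$, where
$$w_i=\frac{2^{-p(k-i)}}{Nk},\qquad h_i=2^{k-i}h.$$
Let $L_0=R-h_i$ on each $i$th column and $L_0=R$ elsewhere. This function is nonnegative and increasing, and $\|R-L_0\|_p=h\le\varepsilon/2$. Choose $u\in[\varepsilon/2,3\varepsilon]$ such that $U_0=R+u<1$ satisfies $\|U_0-L_0\|_p=\varepsilon+2\delta$.

Raising $L_0$ on an $i$th column by an amount between $h_i/2$ and $h_i$ decreases $\int(U_0-L_0)^p$ by a quantity of order
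$$w_ih_i(\varepsilon+h_i)^{p-1}\asymp\delta\varepsilon^{p-1}/k.$$
To check this, use $h/N\asymp\delta$, together with $h_1\le\varepsilon$ if $k=1$ and $h_i\ge h=\varepsilon/2$ if $k>1$. Both $(\varepsilon+2\delta)^p-\varepsilon^p$ and $(\varepsilon+2\delta)^p-(\varepsilon+\delta)^p$ are of order $\delta\varepsilon^{p-1}$. Hence there are constants $A_0\ge256$ and $a_0>0$ such that:

- (a) raising at least $A_0k/4$ columns in this way brings the distance to $U_0$ down to at most $\varepsilon$;
- (b) any function between $L_0$ and $R$ at distance at most $\varepsilon+\delta$ from $U_0$ differs from $L_0$ on at least $a_0k$ columns.

*The random instance.* In each interval, group the columns into dyadic *blocks* of sizes $1,2,\dots,k$, and write $|b|$ for the number of columns in a block $b$. Let $L_b$ equal $R-h_i/2$ on $b$, where $i$ is the last column of $b$, and $L_0$ elsewhere. Since $h_{i+1}=h_i/2$, each $L_b$ is increasing.

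Assume that $N\ge A_0$. Declare each block *good* independently with probability $\pi=A_0/(Nr)$. Let $F$ be the maximum of $L_0$ and the $L_b$ with $b$ good. With $H=N(k+2)$ and $\min\emptyset=\infty$, set
$$T(x,y)=\begin{cases}1&\text{if }y\le L_0(x)\text{ or }y\ge U_0(x),\\ \min\{H|b|:\ b\text{ good},\ y\le L_b(x)\}&\text{otherwise.}\end{cases}$$
This solver is regular. As in the lower bound of Luby et al. (1993), the useful running times are spread over many scales.

Let $X=\sum_{b\text{ good}}|b|$, and let $X'$ be the number of columns lying in some good block. Then $\mathbb EX=A_0k$. Since $\pi r\le1$, we also have $\mathbb EX'=Nk(1-(1-\pi)^r)\ge A_0k/2$. The Efron–Stein inequality gives
$$\operatorname{Var}X'\le\pi\sum_b|b|^2\le2A_0k^2.$$
By the inequalities of Markov and Chebyshev, the event
$$\Omega=\{X\le8A_0k,\ X'\ge A_0k/4\}$$
has probability at least $3/4$. On $\Omega$, property (a) gives $\|U_0-F\|_p\le\varepsilon$. Take $L^*=F$ and $U^*=U_0$. Each maximal good block $b$ carries one strip of price at most $H|b|$, and there are at most $H$ other strips, each of price at most $1$. So $C(\varepsilon)\le9A_0kH$ on $\Omega$.

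*The cost of finding good blocks.* Stop the algorithm at cost $K=a_0kH/(8\pi)$. Call $b$ *opened* if the time invested at some abscissa in $b$ has reached $H|b|$. The status of $b$ has no effect on the observations before it is opened. Hence the events "$b$ is opened" and "$b$ is good" are independent.

An abscissa that receives time $t$ opens blocks of total size at most $2t/H$. Therefore
$$\mathbb E\sum_{b\text{ opened and good}}|b|=\pi\,\mathbb E\sum_{b\text{ opened}}|b|\le\frac{2\pi K}H=\frac{a_0k}4.$$
The certified bounds satisfy $U\ge U_0$, and $L$ is at most the maximum of $L_0$ and the $L_b$ with $b$ opened and good. By (b) and Markov's inequality, width $\varepsilon+\delta$ has been reached with probability at most $1/4$.

So with probability at least $1/2$, the event $\Omega$ holds and the algorithm needs more than $K$. For some instance in $\Omega$, its expected cost is thus at least $K/2\gtrsim Nr\,C(\varepsilon)$. Taking the worse of the two constructions completes the proof. ∎

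## 4 Test cases

### 4.1 Exact evaluations

Let $T\equiv1$. Following Gaillard et al. (2023), let $\mathcal N_p(F,\varepsilon)$ be the least number of adjacent boxes that cover the graph of $F$, apart from their endpoints, with $\sum(\text{width})(\text{height})^p\le\varepsilon^p$. Then $C(\varepsilon)\le2\mathcal N_p(F,\varepsilon)$.

Bisecting every box at least halves the sum, so $\mathcal N_p(F,\varepsilon/2)\lesssim\mathcal N_p(F,\varepsilon)$. Theorem 3.5 with parameters $(\varepsilon/2,\varepsilon/2)$ therefore certifies width $\varepsilon$ with $\lesssim\log(1/\varepsilon)\,\mathcal N_p(F,\varepsilon)$ evaluations in expectation. This is one logarithm fewer than the bound in their Theorem 2, which concerns a deterministic method.

### 4.2 Location-dependent difficulty

Let $p=1$, with $F(x)=x$ for $x<1/2$ and $F=1$ on $[1/2,1]$. Let $T(x,y)=1/\varepsilon$ when $x\ge1/2$ and $y>1/2$, and $T=1$ otherwise. Then $C(\varepsilon)\lesssim1/\varepsilon$, so Algorithm 1 reaches width $2\varepsilon$ at expected cost $\lesssim\varepsilon^{-1}\log(1/\varepsilon)$. A method that spends the same effort at all its sites needs $\gtrsim1/\varepsilon$ sites and effort $1/\varepsilon$, and so pays $\gtrsim\varepsilon^{-2}$. The trade-off between sites and quality has to be made locally.

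### 4.3 Heavy-tailed running times

Restarts remove the need for a third moment. Let $\ell(z)=\inf_{t>0}t/\mathbb P[T(z)\le t]$, and define $C_\ell$ as in Definition 2.1 with $\ell$ in place of $c$. The following argument adapts that of Luby et al. (1993).

**Proposition 4.1.** *For any solver, width $\varepsilon+\delta$ can be certified at expected cost $\lesssim\rho(\varepsilon,\delta)\,C_\ell(\varepsilon)\log(2C_\ell(\varepsilon))$. If $\ell$ is regular, every adaptive strategy that reaches width $\varepsilon$, even one that knows $F$ and the laws of $T$, has expected cost at least $C_\ell(\varepsilon)/4$.*

**Proof.** Build a new solver that works in cycles $i=0,1,\dots$. Cycle $i$ makes $2^{i-j}$ calls with limit $2^j$ for each $j\le i$, and costs at most $(i+1)2^i$. For some $2^j\le4\ell$, a call with that limit succeeds with probability at least $2^j/(4\ell)$. Once $2^i\ge4\ell$, cycle $i$ therefore fails with probability at most $\exp(-2^i/(4\ell))$. The new solver has $c\lesssim\ell\log(2\ell)$, and Theorem 3.5 gives the first claim.

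Let $t_0$ be a median of $T(z)$. Then $\ell(z)\mathbb P[T\le t]\le2\min\{t,t_0\}\le4\,\mathbb E\min\{T,t\}$. So the expected cost of a strategy is at least a quarter of the expected sum of $\ell$ over its answered calls. As in Remark 2.2, that sum is at least $C_\ell(\varepsilon)$. ∎

## 5 Application to optimal uncertainty quantification

For the function (1.1), an admissible pair $(f,\mu)$ with $\mathbb P_\mu[f\le x]\ge y$ is a "yes" at $(x,y)$. Such pairs can be sought by any heuristic, such as the differential evolution used by Bonnet et al. (2020). A "no" requires a rigorous upper-bounding method, such as a relaxation or interval branch-and-bound. Running the two side by side gives a solver in the sense of Section 2. The function $U$ returned by Algorithm 1 then bounds $\mathbb P_\mu[f\le x]$ for every admissible pair and every threshold.

Theorem 3.5 does not require either method to converge. It applies at every width $\varepsilon$ for which $C(\varepsilon)$ is finite. Without any upper-bounding method, one can still compete with the best lower bound.

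**Corollary 5.1 (One-sided solvers).** *Suppose that the solver never answers "no", and let $0<\delta\le1$. Run $\mathrm{Sweep}(B,\delta/K_0)$ for $B=1,2,4,\dots$. For every lower staircase $L^*$ of price at most $P$, where $P\ge1$, a total cost of $O(\delta^{-1/2}P)$ suffices for*
$$\mathbb E\|F-L\|_1\le\|F-L^*\|_1+\delta.$$
*The order $\delta^{-1/2}$ is optimal as $\delta\to0$.*

**Proof.** Apply Proposition 3.4 with $V=1$, for which $\psi(1,\delta/K_0)\asymp\delta^{-1/2}$, and sum the costs up to the first $B\ge P$.

For optimality, use the second construction in Theorem 3.6 with $p=1$, $\varepsilon=1/16$ and small $\delta$, and suppress all "no" answers. Then $k=r=1$ and $N\asymp\delta^{-1/2}$. On $\Omega$, the function $F$ is itself a lower staircase of price at most $P=9A_0H$, and $\|F-L\|_1\le\delta$ implies $\|U_0-L\|_1\le\varepsilon+\delta$. For some such instance, the error therefore exceeds $\delta$ with probability at least $1/2$ after a cost of $K\asymp\delta^{-1/2}P$. Replacing $\delta$ by $3\delta$ gives the claim in expectation. ∎

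The formula for $\rho$ also shows how good an upper-bounding method must be to reduce the worst-case overhead. At tolerance $\delta$, the overhead stays of order $\delta^{-1/2}$ until the attainable width falls below $\sqrt\delta$. It is logarithmic once that width is comparable to $\delta$.

## 6 Concluding remarks

We have determined the optimal overhead for enclosing a monotone function with a solver of unknown speed, for every finite $p$ and all $0<\delta\le\varepsilon\le1/16$. The optimal algorithm needs no exchange rate, no measure of quality and no convergence rate.

The model treats the solver as a black box, so work at different thresholds is shared only through monotonicity. Warm starts are not covered, and the constants have not been optimised or tested numerically. We do not know whether the random shift in $\mathrm{Locate}$ can be removed without loss, or what replaces $\rho$ for convex functions or for several thresholds.
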